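# Automatic generation of approximation schemes for unimodal dynamic programs with two-term recursions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known frameworks for approximating stochastic dynamic programs with a scalar state rely on monotone or convex cost-to-go functions. We consider minimization problems whose costs are only nonnegative and unimodal. Their cost-to-go functions can have exponentially many local minima. Suppose that each step of the recursion minimizes a weighted sum of two earlier functions. Suppose also that each step is *connected*: the states from which a given pair of intervals can be reached form an interval, which we assume can be computed. We give a deterministic $(1+\epsilon)$-approximation algorithm for every such program, with running time $2^{O(1/\epsilon)}$ times a fixed polynomial in the input size.

The result is tight in three respects. The dependence on $\epsilon$ is optimal under the Exponential Time Hypothesis. With three terms per step and general connected steps, every ratio below $3/2$ is NP-hard. With a single step that is not connected, every ratio is NP-hard. The algorithm chooses which local minima to keep by maximizing an entropy, and its analysis rests on an entropy inequality that holds for two terms and fails for three.

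**Keywords:** Dynamic programming, approximation schemes, unimodal costs, $K$-approximation functions, entropy.

## 1 Introduction

**Frameworks for approximating dynamic programs.** A dynamic program (DP) whose state is a number written in binary has exponentially many states. Halman et al. [HKL+14] showed that broad classes of such stochastic DPs admit a fully polynomial time approximation scheme (FPTAS), provided their cost-to-go functions are monotone or convex. Alon and Halman [AH19] extended the monotone case to recursions of almost arbitrary form. They closed by asking what other structure could take the place of monotonicity.

**Unimodal costs.** A function is *unimodal* if its sublevel sets are intervals. Monotone and convex functions are unimodal. So is any penalty that grows with the deviation from a target, such as a fixed charge, a per-truck tariff, or a fine for leaving a band.

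The difficulty is that Bellman equations do not preserve unimodality. The sum of the monotone functions $(0,1,1)$ and $(1,1,0)$ has two local minima, and a short recursion can create exponentially many. In inventory models the usual remedy is to allow free disposal, which restores monotonicity [HOS12] but changes the problem.

**Our results.** We study sequences of univariate functions $z_1,\dots,z_n$. Each $z_t$ is either a nonnegative unimodal function given in the input, or is defined from two earlier functions by

$$z_t(x)=\min\{\,p_t\,z_{i_t}(y)+p'_t\,z_{j_t}(y')\;:\;(x,y,y')\in R_t\,\},\qquad i_t,j_t<t, \tag{1}$$

with weights $p_t,p_t'>0$. The relation $R_t$ is *connected* if, for all intervals $I,I'$, the states $x$ that are related to some $(y,y')\in I\times I'$ form an interval.

Every compact convex relation on real states is connected. Sums, shifts, infimal convolutions and expectations over finite distributions can all be written with connected equations of the form (1). So can a decision, under linear constraints and dynamics, that is taken before a random event with two outcomes.

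Our main result is Theorem 3.2. *If the relations are connected, and the above intervals and the sublevel sets of the input functions can be computed, then $z_n$ can be approximated within $1+\epsilon$ at all states in time $2^{O(1/\epsilon)}$ times a polynomial in the input size.* The degree of the polynomial does not depend on $\epsilon$, so this is an efficient polynomial time approximation scheme (EPTAS).

Theorem 4.1 gives three matching limits.

1. There is no FPTAS unless P = NP. There is no scheme with running time $2^{o(1/\epsilon)}$ times a polynomial unless the Exponential Time Hypothesis (ETH) fails.
2. If connected equations may have three terms, no ratio below $3/2$ is achievable in polynomial time unless P = NP.
3. If one equation may use any fixed relation that is not connected, no ratio is achievable in polynomial time unless P = NP.

The proof also shows that, on finite state spaces, $z_n$ has at most $e^{1/\epsilon}$ valleys of relative depth $\epsilon$ at any one level, however long the recursion is (Corollary 3.3). Table 1 lists applications.

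*Table 1: Applications. Each admits an EPTAS for nonnegative unimodal costs.*

| | Problem | Is $2^{O(1/\epsilon)}$ optimal under ETH? | Section |
|---|---|---|---|
| 1 | Multi-period stochastic supply of many retailers from one store, without disposal | Yes | 3.1 |
| 2 | Tracking a liability in a binomial market, with position limits and no transaction costs | Not claimed | 3.4 |
| 3 | Minimum-cost flow with exact supplies in series-parallel networks | Yes | 3.5 |

**Previous approaches.** Woeginger's framework [Woe00] trims the states of a deterministic DP. The stochastic frameworks [HKL+14, AH19] use $K$-approximation sets, introduced in [HKM+09], to compress each cost-to-go function. Halman and Nannicini [HN19] allow vector actions when costs are convex. For deterministic lot-sizing, FPTASes are known under general cost structures [HW01, CKP06].

Compression in the stochastic frameworks is made accurate to about $\epsilon/n$ in each step, so that the errors can simply be added. By the first limit above, this cannot be done in polynomial time for our class. We know of no earlier approximation scheme for it. For monotone DPs, the FPTAS of [AH19] remains the better tool.

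**Our approach.** We allow a single step to make a relative error of order $\epsilon$, and we prove that these errors do not pile up. As the level rises, the components of the sublevel sets of a function merge along a tree. We assign an entropy to each probability distribution on this tree. Input functions supply entropy in proportion to their cost, and equation (1) creates none. We then remove the branches to which an entropy-maximizing distribution gives little mass. The entropy released pays for the error.

The tree is the merge tree of topological persistence [ELZ02]. Our entropy has the form of Fernique's functional from the theory of majorizing measures [Fer75, Tal87], and the use of a maximizing measure to control all points comes from that theory. The simplest case of our entropy inequality is the fact that Gács–Körner common information is at most mutual information [GK73]. The three-term lower bound uses repeated gap amplification, in the spirit of Dinur [Din07].

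**Organization of the paper.** Section 2 develops the representation and its computational rules. Section 3 gives the model, the scheme and the applications. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Sketches and their calculus

**Notation.** A *state space* $S$ is a nonempty closed bounded interval of $\mathbb Z$ or of $\mathbb R$. An *interval* of $S$ is a possibly empty set $[a,b]\cap S$. As in [HKL+14], $\tilde z$ is a *$K$-approximation* of $z$ if $z\le\tilde z\le Kz$.

Let $\eta(p)=p\ln(1/p)$ on $[0,1]$, with $\eta(0)=0$. This function is concave and subadditive. From $\ln v\le v-1$ we get

$$0\le\eta(p)\le 1-p,\qquad \eta(p)\le p\ln Q+1/Q\quad\text{for all }Q>0. \tag{2}$$

Throughout this section we fix positive integers $L$ and $b$, and put $\alpha=1/L$ and $K=1+2^{-b}$. The *grid* consists of the numbers $k2^e$ with $k,e\in\mathbb Z$ and $2^b\le k<2^{b+1}$. Consecutive grid points have ratio at most $K$.

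**Definition 2.1** *A* sketch *of $z:S\to\mathbb R^+$ is a finite family of* items *$\omega=(I_\omega,\ell_\omega,u_\omega)$. Here $I_\omega$ is a nonempty interval, the* level *$u_\omega$ is a nonnegative rational, and the* label *$\ell_\omega$ is a nonnegative rational or $\infty$. We require:*

*(S1) $z\le u_\omega$ on $I_\omega$, for every item $\omega$;*

*(S2) every $x\in S$ lies in the interval of an item with $\ell_\omega\le z(x)$;*

*(S3) some item has $I_\omega=S$.*

*Items with a finite label are called* labelled. *The function* induced *by the sketch is $\tilde z(x)=\min\{u_\omega:x\in I_\omega\}$.*

For $\lambda\ge0$, take the items of level at most $\lambda$ and join two of them if their intervals intersect. The connected components of this graph are the *clusters at level $\lambda$*, and $\mathcal C(\lambda)$ denotes the set of them.

The union $I(A)$ of the intervals in a cluster $A\in\mathcal C(\lambda)$ is an interval on which $z\le\lambda$. Distinct clusters at the same level have disjoint unions. A sketch is *closed* if every cluster $A$ contains an item whose interval is $I(A)$.

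**Definition 2.2** *Let $\mu$ be a probability distribution on the labelled items. Its* entropy *is*

$$J(\mu)=\int_0^\infty\sum_{A\in\mathcal C(\lambda)}\eta(\mu(A))\,d\lambda .$$

*The sketch has* ratio *$\rho$ if every such $\mu$ satisfies*

$$E_\mu u+\alpha J(\mu)\le\rho\,E_\mu\ell. \tag{3}$$

By (S3) there is a single cluster at all high levels, so the integral is finite.

**Proposition 2.3** *A sketch of $z$ with ratio $\rho$ induces a $\rho$-approximation of $z$.*

*Proof.* A point mass has entropy zero, so (3) gives $u_\omega\le\rho\ell_\omega$ for every labelled item. Now apply (S1) and (S2). □

### 2.1 Unimodal functions

Let $h$ be unimodal, bounded, and bounded away from zero. The sketch Data$(h)$ has one item for each grid point $\lambda$ with $\{h\le\lambda\}\neq\emptyset$, up to the first $\lambda$ for which this set is $S$. The item has interval $\{h\le\lambda\}$ and level $\lambda$, and its label is the preceding grid point.

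**Proposition 2.4** *Data$(h)$ is a closed sketch of $h$ with ratio $(1+\alpha)K$.*

*Proof.* For (S2), use the first grid point that is at least $h(x)$. Properties (S1) and (S3) are immediate. The intervals are nested, so the sketch is closed and has at most one cluster at each level. By (2),

$$J(\mu)=\int_0^\infty\eta(\mu(u\le\lambda))\,d\lambda\le\int_0^\infty\mu(u>\lambda)\,d\lambda=E_\mu u. \tag{4}$$

Finally, $u\le K\ell$ for every item. □

### 2.2 Combining two functions

A *hierarchy* on a finite set $\Omega$ is a sequence $\mathcal P=(\mathcal P_s)_{s\in\mathbb Z}$ of families of disjoint nonempty subsets of $\Omega$ with the following properties. It has $\mathcal P_s=\emptyset$ for $s<0$ and $\mathcal P_s=\{\Omega\}$ for large $s$. Every member of $\mathcal P_{s-1}$ lies in a member of $\mathcal P_s$.

Let $\beta_{\mathcal P}(\omega)$ be the first $s$ at which $\mathcal P_s$ covers $\omega$. For a distribution $\mu$ on $\Omega$, put $J(\mathcal P)=\sum_s\sum_{A\in\mathcal P_s}\eta(\mu(A))$.

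**Theorem 2.5 (Entropy inequality)** *Let $\mathcal P,\mathcal Q,\mathcal Z$ be hierarchies on $\Omega$ such that*

*(i) every nonempty set $A\cap B$ with $A\in\mathcal P_s$ and $B\in\mathcal Q_r$ lies in a member of $\mathcal Z_{s+r}$;*

*(ii) $\beta_{\mathcal Z}=\beta_{\mathcal P}+\beta_{\mathcal Q}$.*

*Then $J(\mathcal Z)\le J(\mathcal P)+J(\mathcal Q)$ for every distribution $\mu$ on $\Omega$.*

*Proof.* For integer $\lambda$ define

$$F(\lambda)=\sum_{s+r=\lambda}\ \sum_{A\in\mathcal P_s}\ \sum_{B\in\mathcal Q_r}\eta(\mu(A\cap B)).$$

We have $F(-1)=0$. If $\lambda$ is large, then for each pair $(s,r)$ in the sum one of $\mathcal P_s,\mathcal Q_r$ equals $\{\Omega\}$, so $F(\lambda)=J(\mathcal P)+J(\mathcal Q)$. It therefore suffices to prove, for every $\lambda\ge0$, that

$$\sum_{Z\in\mathcal Z_\lambda}\eta(\mu(Z))\le F(\lambda)-F(\lambda-1). \tag{5}$$

Fix $s$ and $A\in\mathcal P_s$. Let $A_1,\dots,A_k$ be the members of $\mathcal P_{s-1}$ inside $A$, and let $A_0$ be the rest of $A$. Thus $\beta_{\mathcal P}=s$ on $A_0$. For $Y\subseteq\Omega$ put

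$$H_{s,A}(Y)=\sum_{i=0}^k\eta(\mu(A_i\cap Y))-\eta(\mu(A\cap Y)),\qquad \Gamma_{s,A}(Y)=H_{s,A}(Y)-\eta(\mu(A_0\cap Y)).$$

Pairing the term $(s-1,\lambda-s)$ of $F(\lambda-1)$ with the term $(s,\lambda-s)$ of $F(\lambda)$ gives

$$F(\lambda-1)-F(\lambda)=\sum_{s\ge0}\ \sum_{A\in\mathcal P_s}\ \sum_{B\in\mathcal Q_{\lambda-s}}\Gamma_{s,A}(B). \tag{6}$$

We claim that

$$\sum_{B\in\mathcal Q_{\lambda-s}}\Gamma_{s,A}(B)\le\sum_{Z\in\mathcal Z_\lambda}\Gamma_{s,A}(Z). \tag{7}$$

Sets $B$ disjoint from $A$ contribute zero. By (i), the others fall into the groups $\mathcal B_Z=\{B:\emptyset\ne A\cap B\subseteq Z\}$ for $Z\in\mathcal Z_\lambda$.

The quantity $H_{s,A}(Y)$ is $\mu(A\cap Y)$ times the Shannon entropy of the partition $A_0,\dots,A_k$, conditioned on $A\cap Y$. It is nonnegative, and by concavity of entropy it is superadditive over disjoint sets $Y$. Hence

$$\sum_{B\in\mathcal B_Z}H_{s,A}(B)\le H_{s,A}(Z).$$

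By (ii), every point of $A_0\cap Z$ has $\beta_{\mathcal Q}\le\lambda-s$, and so it lies in some $B\in\mathcal B_Z$. The sets $A_0\cap B$ with $B\in\mathcal B_Z$ therefore partition $A_0\cap Z$. Subadditivity of $\eta$ gives

$$\sum_{B\in\mathcal B_Z}\eta(\mu(A_0\cap B))\ge\eta(\mu(A_0\cap Z)).$$

Subtracting these two inequalities and summing over $Z$ proves (7).

For fixed $Z$, let $h_s=\sum_{A\in\mathcal P_s}\eta(\mu(A\cap Z))$. Then $\sum_{A\in\mathcal P_s}\Gamma_{s,A}(Z)=h_{s-1}-h_s$. Since $h_{-1}=0$ and $h_s=\eta(\mu(Z))$ for large $s$, the sum over $s\ge0$ equals $-\eta(\mu(Z))$. Together with (6) and (7), this proves (5). □

For a relation $R\subseteq S\times S_1\times S_2$, write

$$X(I_1\times I_2)=\{x:(x,y_1,y_2)\in R\text{ for some }y_1\in I_1,\ y_2\in I_2\}.$$

Thus $R$ is connected if this set is an interval for all intervals $I_1,I_2$. We call $R$ *total* if $X(S_1\times S_2)=S$.

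Let $R$ be connected and total, and let $p_1,p_2>0$ be rational. Let $z(x)=\min\{p_1f_1(y_1)+p_2f_2(y_2):(x,y_1,y_2)\in R\}$, where we assume the minimum is attained. Given sketches $\Sigma_1,\Sigma_2$ of $f_1,f_2$, the family Combine$(\Sigma_1,\Sigma_2)$ has the item

$$\big(X(I_{\omega_1}\times I_{\omega_2}),\ \ p_1\ell_{\omega_1}+p_2\ell_{\omega_2},\ \ p_1u_{\omega_1}+p_2u_{\omega_2}\big)$$

for each pair $(\omega_1,\omega_2)\in\Sigma_1\times\Sigma_2$ for which this interval is nonempty.

**Proposition 2.6** *If $\Sigma_1$ and $\Sigma_2$ are closed, then Combine$(\Sigma_1,\Sigma_2)$ is a sketch of $z$. A distribution $\mu$ on its labelled items, with marginals $\mu_1$ and $\mu_2$, satisfies*

$$J(\mu)\le p_1J(\mu_1)+p_2J(\mu_2). \tag{8}$$

*In particular, if both sketches have ratio $\rho$, so does their combination.*

*Proof.* Property (S1) follows from the definition of $z$. For (S2), take an optimal pair $(y_1,y_2)$ for $x$ and apply (S2) to each coordinate. Property (S3) follows from totality.

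Entropy scales linearly with the levels. So to prove (8) we may assume that $p_1=p_2=1$ and that all levels are integers. Let $\Omega$ be the set of new items, and let $\mathcal Z_\lambda$ consist of their clusters at level $\lambda$. Let $\mathcal P_s$ consist of the nonempty sets $\{(\omega_1,\omega_2)\in\Omega:\omega_1\in A\}$, where $A$ is a cluster of $\Sigma_1$ at level $s$. Define $\mathcal Q_r$ likewise from $\Sigma_2$. Then $J(\mathcal Z)=J(\mu)$, $J(\mathcal P)=J(\mu_1)$ and $J(\mathcal Q)=J(\mu_2)$.

Hypothesis (ii) of Theorem 2.5 holds because levels add. For (i), let $A$ and $B$ be clusters of $\Sigma_1$ and $\Sigma_2$ at levels $s$ and $r$, such that $A\times B$ meets $\Omega$. By closedness, some new item has interval $X(I(A)\times I(B))$ and level at most $s+r$. This interval contains the interval of every new item in $A\times B$, so all these items lie in one cluster at level $s+r$. Theorem 2.5 now gives (8). The last assertion follows by adding the inequalities (3) for $\mu_1$ and $\mu_2$ with weights $p_1$ and $p_2$. □

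### 2.3 Compressing a sketch

Combining multiplies the numbers of items. We reduce the size in two steps. The first step, Round, moves each level up and each finite label down to the nearest grid point.

**Proposition 2.7** *Suppose a sketch has ratio $\rho$, at most $N$ items, and all levels and finite labels in $[1/W,W]$. Then Round produces a sketch of the same function with ratio*

$$\rho K\big(K+(K-1)(1+\ln(NW^2))\big).$$

*Proof.* Properties (S1)–(S3) are preserved. Let $A_\omega(\lambda)$ be the cluster of $\omega$ at level $\lambda\ge u_\omega$. Then

$$J(\mu)=\sum_{\omega:\,\mu(\omega)>0}\mu(\omega)\int_{u_\omega}^\infty\ln\frac1{\mu(A_\omega(\lambda))}\,d\lambda .$$

Primes refer to the rounded sketch. Since $u\le u'\le Ku$, we have $A'_\omega(K\lambda)\supseteq A_\omega(\lambda)$. On the range $[u'_\omega,Ku_\omega]$ the new integrand is at most $\ln(1/\mu(\omega))$. Therefore

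$$J'(\mu)\le KJ(\mu)+(K-1)\sum_\omega u_\omega\,\eta(\mu(\omega)).$$

By (2) with $Q=NW^2$, the last sum is at most $(\ln Q)E_\mu u+1/W\le(1+\ln Q)E_\mu u$. As $\alpha\le1$ and $J\ge0$,

$$E_\mu u'+\alpha J'(\mu)\le\big(K+(K-1)(1+\ln Q)\big)\big(E_\mu u+\alpha J(\mu)\big).$$

Now use (3) and $\ell\le K\ell'$. □

The second step, Prune, bounds the number of clusters at each level. Let $\tau=3^{-L-2}$. Let $g$ be the smallest gap between distinct levels of items, with $g=1$ if all levels are equal. For a sketch with ratio $\rho$, the concave function

$$\Phi(\mu)=\alpha J(\mu)+E_\mu(u-\rho\ell)$$

is nonpositive on all distributions over labelled items.

**Algorithm 1** Pruning a sketch with ratio $\rho$

1. **Function** Prune$(\Sigma,\rho)$
2. Find a rational distribution $\mu^\circ$ with $\Phi(\mu^\circ)\ge\max\Phi-\alpha g\tau^2/4$.
3. Call a cluster $A$ of $\Sigma$ *heavy* if $\mu^\circ(A)\ge\tau$, and *light* otherwise.
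4. For each labelled item $\omega$, let $\lambda_\omega\ge u_\omega$ be the first level at which its cluster $A$ is heavy. Create the item $(I(A),\ell_\omega,\lambda_\omega)$.
5. For each level $\lambda$ of an item of $\Sigma$ and each heavy $A\in\mathcal C(\lambda)$, create the item $(I(A),\infty,\lambda)$.
6. **Return** the created items, with duplicates removed.

**Proposition 2.8** *Prune returns a closed sketch of the same function with the same ratio $\rho$. If the levels and finite labels of $\Sigma$ take at most $M$ values, the output has at most $M(M+1)/\tau$ items. The running time is polynomial in $L$ and in the encoding lengths of $\Sigma$ and $\rho$.*

*Proof.* Clusters grow with the level, so a heavy cluster stays heavy. The top cluster has mass one. It follows that $\lambda_\omega$ exists and that (S1)–(S3) hold.

Every new item of level at most $\lambda$ has its interval inside $I(A)$ for a heavy $A\in\mathcal C(\lambda)$. By line 5, $I(A)$ is itself the interval of such an item. Hence the new clusters correspond to the heavy old clusters, and the output is closed. There are at most $1/\tau$ heavy clusters at each level, which gives the size bound.

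We turn to the ratio. Removing duplicates cannot violate (3), so we work before their removal and identify each labelled item with its replacement. The increase $\lambda_\omega-u_\omega$ is the length of the range of levels at which $\omega$ lies in a light cluster. So the function $\Phi$ of the new sketch is

$$\Phi'(\mu)=\alpha\int_0^\infty\Big(\sum_{A\in\mathcal C(\lambda)\text{ heavy}}\eta(\mu(A))+\sum_{A\in\mathcal C(\lambda)\text{ light}}L\,\mu(A)\Big)d\lambda+E_\mu(u-\rho\ell).$$

We must show that $\Phi'\le0$.

Let $\mu^*$ maximize $\Phi$. Every cluster persists over a range of length at least $g$, and $\eta''\le-1$. So for every cluster $A$,

$$\Phi(\mu^*)\ge\Phi\Big(\frac{\mu^*+\mu^\circ}2\Big)\ge\frac{\Phi(\mu^*)+\Phi(\mu^\circ)}2+\frac{\alpha g}8\big(\mu^*(A)-\mu^\circ(A)\big)^2 .$$

By line 2, $|\mu^*(A)-\mu^\circ(A)|\le\tau$. Thus every light cluster has $\mu^*(A)<2\tau<p_0$, where $p_0=e^{-L-1}$.

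Let $\hat\eta$ equal $\eta$ on $[0,p_0]$ and continue along its tangent $Lp+p_0$ beyond $p_0$. Then $\hat\eta$ is concave and $\hat\eta(p)\ge Lp$ for all $p$. Obtain $\hat\Phi$ from $\Phi$ by using $\hat\eta$ in place of $\eta$ on the light clusters. The function $\hat\Phi$ is concave and agrees with $\Phi$ near $\mu^*$. So $\mu^*$ is a local, and hence a global, maximizer of $\hat\Phi$. For every $\mu$ we conclude that

$$\Phi'(\mu)\le\hat\Phi(\mu)\le\hat\Phi(\mu^*)=\Phi(\mu^*)\le0 .$$

Line 2 maximizes an explicit concave function over a simplex. The ellipsoid method does this in time polynomial in the encoding length and the logarithm of the inverse accuracy [GLS88, Sec. 4.3]. The infinite slope of $\eta$ at zero is harmless, since replacing $\eta$ below a small $\zeta$ by its tangent at $\zeta$ changes it by at most $\zeta$. The other lines clearly take polynomial time. □

## 3 Model and approximation scheme

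### 3.1 An example: supplying many retailers from one store

A store holds $x$ units at the start of period $t$, where negative stock means backlog. It buys $a_0$ units at cost $c_t(a_0)$, where a negative $a_0$ is a return. It ships $a_j$ units to retailer $j=1,\dots,m$ at cost $c_{tj}(a_j)$. Retailers carry no stock between periods, and retailer $j$ incurs a mismatch cost $h_{tj}(a_j-D_{tj})$. The store then meets its own demand $D_t$ and pays $h_t$ on the remaining stock.

All quantities lie in bounded integer intervals, and all cost functions are nonnegative and unimodal. Demands are independent across periods and have explicitly listed distributions. With terminal value zero, the Bellman equation is

$$v_t(x)=\min_{a_0,\dots,a_m}\Big\{c_t(a_0)+\sum_{j=1}^m\big(c_{tj}(a_j)+E\,h_{tj}(a_j-D_{tj})\big)+w_t\Big(x+a_0-\sum_{j=1}^ma_j\Big)\Big\},$$

where $w_t(y)=E[h_t(y-D_t)+v_{t+1}(y-D_t)]$.

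Each expectation is a sequence of shifts and two-term sums. After reflecting $c_t$, the minimization is a sequence of $m+1$ infimal convolutions. So the problem consists of polynomially many equations of the form (1). It is a nonconvex counterpart, on a star network, of the resource management problem in [HN19]. The case $m=0$ includes capacitated lot-sizing and cash management with fixed costs.

### 3.2 Our model

Each function $z_t$, $1\le t\le n$, has a state space $S_t$. It is either a *data function* or is defined by (1), and it may be used in any number of later equations. A one-term equation is written by taking the zero function on a single state as its second term.

**Condition 1 (unimodal data)** *Every data function $h$ is nonnegative and unimodal. An oracle returns the interval $\{h\le\lambda\}$ for a given rational $\lambda$.*

**Condition 2 (connected equations)** *Every relation $R_t\subseteq S_t\times S_{i_t}\times S_{j_t}$ is compact, connected and total. An oracle returns the interval $X_t(I\times I')$ for given intervals $I,I'$.*

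**Condition 3 (size of numbers)** *An integer $U\ge2$ is given. Positive values of data functions lie in $[1/U,U]$, and each weight is a ratio of positive integers not exceeding $U$.*

We call such a DP a *two-term DP*. All its functions are lower semicontinuous, so the minima in (1) are attained. Totality is no restriction, because the feasible states form the interval $X_t(S_{i_t}\times S_{j_t})$ and the others can be removed beforehand. On integer states, the oracle of Condition 1 follows by binary search from a value oracle and a known minimizer.

**Proposition 3.1** *The following operations are connected equations with polynomial-time oracles:*

1. *(Summation) $pf(x)+p'f'(x)$.*
2. *(Infimal convolution) $\min\{pf(y)+p'f'(y'):y+y'=x\}$, with all states integer or all states real.*
3. *(Composition) $f(\psi(x))$ on integer states, for a monotone polynomial-time map $\psi$.*
4. *(Linear constraints) Equation (1) on real states, where $R_t$ is a polytope in $\mathbb R^3$ given by rational inequalities.*

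*Proof.* In the first three cases the required set is $I\cap I'$, $I+I'$ and $\psi^{-1}(I)$, respectively. The last of these is found by binary search. In the fourth case it is the projection of a polytope onto a line, and is found by linear programming. □

**Remark 1** Repeated use of the fourth operation keeps the endpoints short. Scale the inequalities to have integer coefficients, and append the unit rows to the constraint matrix. By Cramer's rule, a new endpoint is an integer combination of $1$ and old endpoints, divided by a $3\times3$ minor. So all endpoints have a common denominator of polynomial length: the product of the nonzero minors of all equations and of the denominators returned by the data oracles.

### 3.3 EPTAS for two-term DPs

**Algorithm 2** EPTAS for two-term DPs

1. **Function** EPTASTwoTermDP$(\epsilon)$
2. Set $L\leftarrow\lceil6/\epsilon\rceil$, $\alpha\leftarrow1/L$, $\delta\leftarrow\alpha(2U)^{-2n}$ and $\rho_t\leftarrow(1+\alpha)(1+\alpha/n)^t$. Let $b$ be the least positive integer satisfying (9) below.
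3. **For** $t=1,\dots,n$:
   - If $z_t$ is a data function, set $\Sigma_t\leftarrow$ Data$(z_t+\delta)$ and $Z_t\leftarrow\{z_t\le0\}$.
   - Otherwise set $\Sigma_t\leftarrow$ Prune(Round(Combine$(\Sigma_{i_t},\Sigma_{j_t})$), $\rho_t$) and $Z_t\leftarrow X_t(Z_{i_t}\times Z_{j_t})$.
4. **Return** the function that is zero on $Z_n$ and is induced by $\Sigma_n$ elsewhere.

**Theorem 3.2** *For every two-term DP and every $0<\epsilon\le1$, Algorithm 2 returns a $(1+\epsilon)$-approximation of $z_n$. It uses $2^{O(1/\epsilon)}(n\log U)^{O(1)}$ oracle calls, comparisons of states, and bit operations.*

*Proof.* Let $z_t^\delta$ denote the functions obtained by adding $\delta$ to every data function. Induction on $t$ gives three facts:

- $Z_t$ is the zero set of $z_t$.
- Every positive value of $z_t$ is at least $U^{-t}$.
- $z_t\le z_t^\delta\le z_t+\delta(2U)^t$.

Hence $z_n^\delta\le(1+\alpha)z_n$ outside $Z_n$.

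The levels and labels of a data sketch lie in $[\delta/2,4U]$. Combining and rounding widen such a range by a factor of at most $4U$ at either end, and pruning creates no new finite values. So all levels and finite labels lie in $[1/W,W]$, where $W=(4U)^n/\delta$. This range contains at most $M=2^b(2\lceil\log_2W\rceil+1)$ grid points. Put $N=M(M+1)/\tau$. We require of $b$ that

$$K\big(K+(K-1)(1+\lceil\log_2(N^2W^2)\rceil)\big)\le1+\alpha/n. \tag{9}$$

The left side is $1+O(2^{-b}(b+L+n\log U))$. So the least such $b$ has $2^b=(nL\log U)^{O(1)}$, and $N=2^{O(1/\epsilon)}(n\log U)^{O(1)}$.

We show by induction that $\Sigma_t$ is a closed sketch of $z_t^\delta$ with ratio $\rho_t$ and at most $N$ items. For data functions this follows from Proposition 2.4, since $K\le1+\alpha/n$. Otherwise both input sketches have ratio $\rho_{t-1}$. By Proposition 2.6 so does their combination, which has at most $N^2$ items. By Proposition 2.7 and (9), the rounded sketch has ratio $\rho_t$. Proposition 2.8 completes the step.

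By Proposition 2.3, the output approximates $z_n$ within the factor

$$(1+\alpha)\rho_n\le e^{3\alpha}\le e^{\epsilon/2}\le1+\epsilon .$$

The work in each of the $n$ iterations is polynomial in $N$, $n$, $L$ and $\log U$. □

**Remark 2** The sketches also give a policy of the same quality, provided we can find a witness $(y,y')$ for a given $x\in X_t(I\times I')$. If $x$ lies in an item of $\Sigma_t$ of level $\lambda$, then it lies in a combined item of level at most $\lambda$. Choose a witness in the two intervals that produced that item, and continue from there. By induction the cost is at most $\lambda$. On $Z_t$, choose witnesses in the zero sets.

The same calculus describes the exact cost-to-go functions.

**Corollary 3.3** *Consider a two-term DP with finite state spaces and rational data, and let $\lambda,\epsilon>0$. Suppose $z_n\le\lambda$ at states $x_1<\dots<x_k$, and between any two of them there is a state where $z_n>(1+\epsilon)\lambda$. Then $k\le e^{1/\epsilon}$.*

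*Proof.* Give each data function $h$ the items $(\{h\le v\},v,v)$, where $v$ ranges over its values. Apply Combine without rounding or pruning. After each step, restore closedness by adding the item $(I(A),\infty,v)$ for each item level $v$ and each $A\in\mathcal C(v)$. This does not change $J$.

All labelled items have $\ell=u$. By (4) and (8), $J(\mu)\le E_\mu u$ holds throughout. By (S2), each $x_i$ lies in a labelled item of level at most $\lambda$. These $k$ items lie in distinct clusters at all levels in $[\lambda,(1+\epsilon)\lambda]$. The uniform distribution on them gives $\epsilon\lambda\ln k\le J(\mu)\le\lambda$. □

### 3.4 Second example: tracking a liability in a binomial market

In each period a bond has gross return $r$. A stock has gross return $r^+$ with probability $p\in(0,1)$, and $r^-$ otherwise. An investor with wealth $x$ holds an amount $a\in[a^-,a^+]$ in the stock. In period $t$, after $j$ upward moves, she pays a unimodal penalty $h_{tj}(x)$. For instance, she may pay a fixed fine whenever her wealth is outside a band around the current value of a liability. The recursion is

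$$v_{tj}(x)=h_{tj}(x)+\min_{a^-\le a\le a^+}\big\{p\,v_{t+1,j+1}(rx+(r^+-r)a)+(1-p)\,v_{t+1,j}(rx+(r^--r)a)\big\}.$$

Reachable wealth lies in a bounded real interval. The feasible triples of current wealth and the two next values of wealth form a polytope. So $T$ periods give a two-term DP with $O(T^2)$ equations.

### 3.5 Third example: series-parallel networks

Consider integer minimum-cost flow with exact supplies and demands at the nodes, finite arc capacities, and unimodal arc costs. Suppose the underlying undirected graph is two-terminal series-parallel.

Subtracting any feasible flow turns this into a circulation problem with unimodal costs. For each subnetwork in the series-parallel decomposition, let $z(x)$ be the least cost of sending exactly $x$ units between its terminals. Series composition is a sum, and parallel composition is an infimal convolution. The optimum is $z(0)$ for the whole network. Theorem 3.2 therefore gives an EPTAS, in particular for capacitated fixed-charge flows with any number of sources and sinks.

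Exchanging the roles of the two operations handles the time-cost trade-off problem of [AH19, App. B.2] with unimodal duration costs and no waiting between activities.

## 4 Limits of the framework

A $k$-term equation minimizes $\sum_{i=1}^kp_if_i(y_i)$ over $(x,y_1,\dots,y_k)\in R$. It is connected if $X(I_1\times\dots\times I_k)$ is an interval for every box $I_1\times\dots\times I_k$. All instances in this section have integer states and polynomial-time oracles.

**Theorem 4.1**

*(a) Two-term DPs admit no FPTAS unless P = NP. They admit no scheme with running time $2^{o(1/\epsilon)}$ times a polynomial unless ETH fails.*

*(b) For every fixed $0<\xi<1/2$, DPs with unimodal data and connected three-term equations are NP-hard to approximate within $3/2-\xi$.*

*(c) Fix any finite total relation that is not connected. If one equation of an otherwise two-term DP may use this relation, then deciding whether the optimal value is zero is NP-hard.*

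*Proof.* A *gadget* is a sequence of connected total equations, each with at most three terms and with weights summing to one. It has a single input function $f$, on three states $0<*<1$, and its last function has a single state. Let $\gamma(\mathcal G)$ be the output of the gadget $\mathcal G$ on the input $(0,1,0)$. Because the weights sum to one, on an input $(v,w,v)$ with $v\le w$ all values lie in $[v,w]$, and the output is

$$v+\gamma(\mathcal G)(w-v). \tag{10}$$

The input $(1,2,1)$ is the average of the unimodal functions $(0,2,2)$ and $(2,2,0)$. So every gadget yields a DP with value $1+\gamma(\mathcal G)$.

**Part (a).** Take a Subset Sum instance with positive integers $a_1,\dots,a_m$, where $m\ge2$, and target $0\le B\le\sum_i a_i$. Let $\psi_i:\{0,\dots,a_i\}\to\{0,*,1\}$ send $0$ to $0$, $a_i$ to $1$, and all other states to $*$. Define $f_i=f\circ\psi_i$, $g_1=f_1$, and

$$g_i(x)=\min\Big\{\tfrac{i-1}{i}\,g_{i-1}(y)+\tfrac1i\,f_i(y'):y+y'=x\Big\}.$$

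Let $\mathcal G_0$ be the gadget with output $g_m(B)$. Its equations have at most two terms.

The number $m\gamma(\mathcal G_0)$ is the least number of indices with $0<y_i<a_i$ in a representation $B=\sum_i y_i$ with $0\le y_i\le a_i$. So $\gamma(\mathcal G_0)=0$ for a yes-instance. For a no-instance $\gamma(\mathcal G_0)=1/m$, since greedy filling leaves only one such index.

A scheme run with $\epsilon=1/(2m)$ thus decides Subset Sum. This problem is NP-hard. Under ETH it has no algorithm with running time $2^{o(m)}$ times a polynomial, by the sparsification lemma [IPZ01] and the standard reduction from 3-SAT, which uses two numbers per variable and per clause.

**Part (b).** We amplify the gap of $\mathcal G_0$ with two constructions.

*Splitting.* This is one equation, with objective $\frac13(f(y_1)+f(y_2)+f(y_3))$ and seven states. States $1,3,5,7$ stand for the four binary words of length three and even weight. A triple $y\in\{0,*,1\}^3$ with at least two stars is related to every state. A triple with at most one star is related to the even word that agrees with it outside the star, if there is one, and to nothing else. The relation is total.

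Replacing a coordinate by a star can only enlarge the set of related states. An interval of $\{0,*,1\}$ that avoids $*$ has at most one element. So for a nonempty box, $X$ is the set related to the element of the box with the most stars. This set is empty, a single state, or everything. Hence the relation is connected. On the input $(0,1,0)$, the equation produces

$$\big(0,\tfrac23,0,\tfrac23,0,\tfrac23,0\big). \tag{11}$$

*Doubling.* Given a gadget $\mathcal G$, replace each of its state spaces by two copies separated by a new middle state. Replace each relation $R$ as follows. The middle state $x$ is related only to the tuple of middle states. A state $x$ in one of the copies is related to a tuple if two conditions hold: each coordinate lies in that same copy or is a middle state, and the middle coordinates can be replaced by states of that copy so that $R$ holds. Call the result $\mathcal G^{\uparrow}$.

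The new relations are total. To see that they are connected, consider a nonempty box. Each side contains the middle state or lies within one copy.

- If all sides contain the middle state, then $X$ is everything, because $R$ is total.
- If two sides lie within different copies, then $X$ is empty.
- Otherwise $X$ lies in one copy. There it equals the old set $X$ of the box in which each side containing the middle state is replaced by the whole old state space.

In each case $X$ is an interval, and it is computed with at most one call to the old oracle.

Suppose the input of $\mathcal G^\uparrow$ equals $f$ on both copies and equals $w\ge\max f$ at the middle state. By induction, every function of $\mathcal G^\uparrow$ equals $w$ at the middle state and equals the corresponding function of $\mathcal G$ on both copies. Indeed, replacing a middle coordinate by a state of a copy never increases the cost.

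*Amplification.* Let $\mathcal G'$ consist of the splitting equation, followed by $\mathcal G^\uparrow$, followed by $\mathcal G$. This is again a gadget. Write $\gamma=\gamma(\mathcal G)$. By (10), $\mathcal G^\uparrow$ maps the function (11) to $(\frac23\gamma,\frac23,\frac23\gamma)$. Applying (10) again,

$$\gamma(\mathcal G')=\tfrac23\gamma+\gamma\big(\tfrac23-\tfrac23\gamma\big)=\gamma\Big(1+\frac{1-2\gamma}3\Big).$$

This map is increasing on $[0,\frac12]$ and fixes both endpoints. It multiplies any $\gamma\le\frac12-\xi$ by at least $1+2\xi/3$. Starting from $\mathcal G_0$, after $O(\xi^{-1}\log m)$ rounds the DP has value $1$ for a yes-instance and value above $\frac32-\xi$ for a no-instance. A round turns $s$ equations into $2s+1$ and adds $O(1)$ bits to the states. So the reduction is polynomial for fixed $\xi$.

**Part (c).** Choose a box whose set $X$ is not an interval. Apply the relation to the unimodal functions that are zero on the sides of the box and one elsewhere. The result $z$ has states $x_0<x_1<x_2$ with $z(x_0)=z(x_2)=0<z(x_1)$. Restrict $z$ to these three states by a monotone composition, and use it as the input of $\mathcal G_0$. By (10), the output is zero exactly for yes-instances. □

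**Remark 3** The bound in part (a) holds already for problems 1 and 3 of Table 1. In both of the following instances, the optimum is $m$ for a yes-instance and $m+1$ otherwise.

- For problem 1, use one period in which exactly $B$ units must be shipped, at most $a_j$ of them to retailer $j$. Its demand is $0$ or $a_j$ with equal probability, and any mismatch costs $2$.
- For problem 3, join $m$ sources with supplies $a_j$ to two sinks with demands $B$ and $\sum_j a_j-B$. Every arc has a unit fixed charge.

## 5 Concluding remarks and future research

For scalar DPs with unimodal costs, an approximation scheme does not need monotone or convex cost-to-go functions. It suffices that every step be connected and combine two functions, and neither requirement can be dropped. The splitting equation shows where the threshold comes from. It turns one bit of entropy at depth $1$ into two bits at depth $2/3$, a gain that Theorem 2.5 rules out for two terms.

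Two cases are not settled here. The first is a three-term equation in which one term is a data function. A scheme for this case would allow transaction costs in Section 3.4. The second is a three-term equation with linear constraints, since the relations in the proof of Theorem 4.1(b) are connected but not convex.

## References

[AH19] T. Alon and N. Halman. Automatic generation of FPTASes for stochastic monotone dynamic programs made easier. Manuscript, December 2019.

[CKP06] S. Chubanov, M.Y. Kovalyov, and E. Pesch. An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466, 2006.

[Din07] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[ELZ02] H. Edelsbrunner, D. Letscher, and A. Zomorodian. Topological persistence and simplification. *Discrete & Computational Geometry*, 28:511–533, 2002.

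[Fer75] X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. In *Lecture Notes in Mathematics 480*. Springer, 1975.

[GK73] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2:149–162, 1973.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HKL+14] N. Halman, D. Klabjan, C.L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4):1725–1796, 2014.

[HKM+09] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34(3):674–685, 2009.

[HN19] N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29(2):1131–1163, 2019.

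[HOS12] N. Halman, J. Orlin, and D. Simchi-Levi. Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research*, 60(2):429–446, 2012.

[HW01] C.P.M. van Hoesel and A.P.M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357, 2001.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[Tal87] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

[Woe00] G.J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12:57–74, 2000.
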